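# Collaborating in Multi-Armed Bandits when Information Leaks

Claude

*Autonomous unpublished manuscript*

## Abstract

Strategic agents who face the same Bayesian bandit can be made to collaborate by withholding information from those who do not explore. We study what remains possible when information cannot be withheld from individuals. About $m$ agents form $G$ groups, every message is seen by a whole group, and the size of each group is known only up to an additive $f$. A silent free-rider can then be neither excluded nor detected.

We propose LACE, a mechanism without payments that, for every prior, has an exact Nash equilibrium with individual regret
$$\tilde O\left(1+\sqrt{\frac{KT}{m}\Big(1+\frac{fK}{K+G}\Big)}\right),$$
where $K$ is the number of arms and $T$ the horizon. When $m\ge(f+1)^3(K+G)$, this is optimal in all five parameters, up to logarithms, among all mechanisms that work for every admissible group size. For fixed $K$, it is optimal in the whole parameter range among equilibria without selective disclosure. In particular, for fixed $K$ and group sizes known within a factor of two, $\sqrt m$ groups suffice for the fully cooperative rate.

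## 1 Introduction

Agents who solve the same multi-armed bandit (MAB) problem learn faster by pooling their observations. With $m$ cooperating agents, each can reach regret $\tilde O(1+\sqrt{KT/m})$. A selfish agent, however, would rather leave the exploration to others.

Barnea, Schlisselberg and Mansour [4] showed that this conflict can be resolved without money. Their mechanism, CAOS, shares observations only with agents who verifiably explored, and it attains near-cooperative regret in equilibrium. They leave open the limits of mechanisms built on information alone.

CAOS needs to know who the agents are and to be able to cut off any one of them. Both requirements often fail. Trial results sent to a hospital reach doctors who never joined the trial. A user can pass what one of her LLM agents has learned to others that the platform has never heard of. A free-rider does not have to break any rule in these settings. She simply never announces herself.

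Either failure alone is harmless. With a known roster, the mechanism can end the collaboration whenever someone shirks. With private channels, it can ignore whoever does not join. We determine the cost of the two failures together.

**Our Contributions.** We keep the persistent agents and verifiable observations of [4], and add a mediator who controls the flow of information only *between* groups.

- **Problem Formulation:** There are $G$ groups, each with between $k$ and $k+f$ agents, and $m=Gk$. All communication within a group is public. A mechanism must be in equilibrium whichever agents are present.
- **Mechanism:** We propose LACE (Layered Audits with Concealed Exploration).
  - **Equilibrium:** It is an exact Nash equilibrium for every prior, including correlated ones (Theorem 3.6). No explorability assumption is needed.
  - **Regret Guarantee:** Every agent has regret $\tilde O(\mathcal R)$, with no prior-dependent constants (Theorem 4.1), where
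$$\mathcal R=1+\sqrt{\frac{KT}{m}\Big(1+\frac{fK}{K+G}\Big)} .$$
- **Lower Bounds:** Regret $\Omega(\mathcal R)$ is unavoidable when $m\ge(f+1)^3(K+G)$. For fixed $K$, regret $\tilde\Omega(\mathcal R)$ is unavoidable for all $f\le k$ if agents do not disclose selectively (Theorem 4.2).

For example, fix $K$ and let $f=k$. Running CAOS with one delegate per group gives regret $\tilde O(1+\sqrt{T/G})$. LACE gives $\tilde O(1+\sqrt{T/m}+\sqrt T/G)$. Thus $G$ groups that can be excluded are worth $\min(m,G^2)$ cooperating agents.

### 1.1 Related Work

The closest work is [4]. Our Lemma 3.3 is their optimistic stopping argument with a terminal cost added.

Bolton and Harris [5] and Jung, Kannan and Lutz [10] study free-riding on observable experiments. Hörner, Klein and Rady [8] show that non-Markov equilibria can overcome it when the set of players is known.

Kremer, Mansour and Perry [11] and Mansour, Slivkins and Syrgkanis [13] hide exploration among good recommendations to short-lived agents. Sellke and Slivkins [15] let the probability of exploration grow geometrically. We use both ideas. Our agents, however, remember their own rewards and plan ahead, and we do not require them to obey.

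Bahar, Smorodinsky and Tennenholtz [3] let short-lived agents observe their neighbours, with two arms and deterministic rewards. Their condition for asymptotic optimality also involves a square root, which comes from two-hop neighbourhoods. Chakarov, Cohen and Srebro [6] give short-lived agents outside information. Immorlica, Mao, Slivkins and Wu [9] use isolated focus groups arranged in levels, and list long-lived agents and leakage as extensions to be studied. We know of no earlier tight regret bound for persistent agents under leakage and an uncertain population.

Several other ingredients have precedents. Our hidden level resembles Rubinstein's e-mail game [14]. Our two crossed pipelines follow the partition method of impartial selection [1]. Lemma C.1 is a version of the principle that few agents can be pivotal for a public good [12].

## 2 Problem Formulation

> **Protocol 1: Interaction Protocol**
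>
> An instance $\mathcal I\sim Q$ is drawn. The agents and the mediator communicate. Then, for $t=1,\dots,T$:
> 1. Each agent privately pulls an arm and observes its reward.
> 2. The agents and the mediator communicate through the boards.

**Bayesian Multi-Armed Bandit.** An instance assigns a reward distribution to each of $K\ge2$ arms. Rewards lie in a fixed finite subset of $[0,1]$ and are independent given the instance. The common prior $Q$ is arbitrary. Let $\mu(a)$ be the mean of arm $a$ and $\Delta(a)=\max_{a'}\mu(a')-\mu(a)$ its gap. Both extend linearly to distributions over arms. Agent $i$ maximizes her expected total reward, or equivalently minimizes $\mathrm{Regret}_i=\mathbb E\sum_t\Delta(a_i^t)$.

**Groups.** Fix integers $G,k\ge1$ and $0\le f\le k$, and put $m=Gk$. Each group has $k+f$ potential members. A *population* $P=(P_1,\dots,P_G)$ lists those who are present, with $|P_g|\ge k$. The mediator does not observe $P$.

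**Interaction Protocol.** Each group has a *board*, which all its present members read. An agent can post only on her own board and under her own name. She may post cheap talk or verifiable records of her arms and rewards, and she may withhold anything. A silent agent looks exactly like an absent one.

The mediator commits to a randomized policy. It reads all boards, observes nothing else, and can post different messages on different boards. Each communication phase has finitely many exchanges over finite alphabets, chosen by the designer.

**Equilibria.** A strategy maps an agent's own history and her board to distributions over arms and posts. A mediator and a strategy profile form a *robust equilibrium* if the profile is a Nash equilibrium for every population.

An equilibrium has *full disclosure* if, on the equilibrium path, the following holds in every step $t\ge1$. An agent whom the mediator does not call stays silent. An agent who is called has all her arms and rewards so far on the board by the end of the step.

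**Notation.** Let $\ell=\lceil\log_2(2KmT)\rceil$ and $d=\lceil k/(f+1)\rceil$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\ell$. We write $B(H)$ for the least expected remaining regret of a lone agent who knows the history $H$. To *play alone* is to attain this value while staying silent.

## 3 The LACE Mechanism

When one agent hides, the mediator can respond only by treating her whole group slightly worse. It must do so at each of $f$ possible head counts, so the penalty per missing agent is small. Such penalties pay for about $d$ explorers per group.

LACE uses these explorers to remove the clearly bad arms. The remaining exploration is done by agents who act on tips of their own free will. A tip is credible because it may come from an earlier experiment. That experiment was possible because its own tips may have come from a still earlier one. The chain ends in a run of CAOS so unlikely that its expected cost is negligible.

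### 3.1 The LACE protocol

We first separate the design from the uncertainty about the population.

**Definition 3.1.** A *plan* has $n=\max(1,\lfloor G/2\rfloor)$ *crews*. Each has its own board and at most $k$ positions, all known to be filled. The plan specifies a mediator and a Nash equilibrium among the positions.

A *reader* of crew $c$ is an additional agent who sees its board and pulls arms, but never posts. Let $F_c$ be her least possible regret. The plan is *$R$-cheap* if all positions have regret at most $R$, and every crew satisfies
$$F_c\le R\qquad\text{and}\qquad\sum_{i\in c}(\mathrm{Regret}_i-F_c)\le dR .$$

**Lemma 3.2 (sign-up).** An $R$-cheap plan yields a robust equilibrium in which every agent has regret at most $8R$. Full disclosure is preserved.

Paid exploration uses the Successive Elimination algorithm (SE) of Appendix D. Given a length $t^*$ and a function $\Phi\ge0$ on histories of that length, define
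$$V(H)=\begin{cases}\min\{B(H),\Phi(H)\}&\text{if $H$ has length }t^*,\\ \min\{B(H),\ \max_i\mathbb E[\Delta(a_i)\mid H]+\mathbb E[V(H')\mid H]\}&\text{otherwise.}\end{cases}$$
Here $a_i$ is the arm that SE next assigns to participant $i$, and $H'$ is the history one step later.

> **Algorithm 2: Supervised run** (after [4])
> 1. At any history $H$ with $V(H)=B(H)$, the mediator announces a *planned stop*.
> 2. Otherwise, if $H$ has length $t^*$, the run is *completed*.
> 3. Otherwise the participants pull their assigned arms and are called to post them. If all arms are correct, they are called to post their rewards. The mediator forwards these data, and the run returns to line 1.
> 4. Any violation causes an immediate stop. After any stop, the participants play alone.

**Lemma 3.3.** Suppose that after completion at $H$, each participant acts optimally and has conditional regret at most $\Phi(H)$. Then compliance is a best response. Anyone who sees the run, and can secure $\Phi(H)$ after completion, can secure total regret $V(\emptyset)$. With $N\le m$ participants,
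$$\mathbb E[\Phi(H)\mathbf 1\{\text{completed}\}]\le V(\emptyset)\le2+16\sqrt{K\ell t^*/N}+\mathbb E_{\rm SE}[\Phi(H)],$$
where $\mathbb E_{\rm SE}$ refers to running SE without stopping.

**The basic plan.** Give each crew $d$ positions, and perform one supervised run with $t^*=T$ and $\Phi=0$. This plan is $V(\emptyset)$-cheap, and
$$V(\emptyset)=\tilde O\big(1+\sqrt{KT(f+1)/m}\big).\tag{1}$$
LACE uses it unless $G\ge128K\ell^4$, $f\ge200\ell^5$ and $T\ge4\ell^2$. If all three hold, it uses the following plan.

**The full plan.** Let $S\ge1$ be the largest integer with $M:=8K\ell2^S\le n/(4\ell^3)$. Put
$$h=\lfloor k/2\rfloor,\qquad t_0=\ell^2\big\lceil KT/(M\ell^2)\big\rceil<T,\qquad t_j=2^jt_0 .$$
For each $j\ge0$ with $t_{j+1}<T$, *stage* $j$ is the interval $(t_j,t_{j+1}]$.

We form disjoint blocks of $M$ crews. There is a *seed* block and a *scout* block. There is also one *layer* for each pipeline in $\{1,2\}$, stage $j$, trial $e\in[\ell]$ and index $s\in[S]$. Since $S\le\ell$ and there are at most $\ell$ stages, this needs at most $4\ell^3$ blocks. Unused crews have no positions.

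> **Algorithm 3: The full plan**
> 1. **Level.** Secretly draw $\Lambda\in\{0,\dots,\ell\}$ with $\Pr(\Lambda\le e)=2^{e-\ell}$. Tell the seed block only whether $\Lambda=0$.
> 2. **Seed.** One seed crew has a single position, the *reporter*. The others have $k$ positions. If $\Lambda=0$, the seed is *active*: it performs a supervised run with $t^*=T$ and $\Phi=0$, and hears nothing else. After a planned stop, the reporter still posts her history when called. If $\Lambda>0$, the seed only reads.
> 3. **Scouts.** Each scout crew has $d$ positions. The scouts perform a supervised run with $t^*=t_0$ and $\Phi$ as in (2). It is shown on all boards outside an active seed. If it stops, these boards receive nothing more. Otherwise SE returns a set of arms $\mathcal A_0$ and an arm $b\in\mathcal A_0$.
> 4. **Advice.** Each pipeline advises $b$ during $(t_0,t_1]$. In stage $j$ it runs trials $1,\dots,\ell$, and it advises the last output $X_\ell$ during $(t_{j+1},t_{j+2}]$.
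> 5. **Routing.** Each layer crew has $2h$ *workers* and is audited once. It receives its own pipeline's advice before the audit and the other pipeline's advice afterwards. All other boards outside an active seed receive the advice of pipeline 1.

Everyone ignores posts that were not called for. Scouts after completion, and inactive seed members, act as optimal readers.

For a scout history $H$ of length $t_0$, let
$$D=\mathbb E\big[\max_{a\in\mathcal A_0}\Delta(a)\,\big|\,H\big],\qquad \xi=\mathbb E\big[\max_{a\notin\mathcal A_0}(\mu(a)-\mu(b))^+\,\big|\,H\big],$$
where an empty maximum is zero. Let $\rho$ be the reporter's expected regret given $H$ and $\Lambda=0$. For a large absolute constant $C_0$, set
$$\Phi(H)=C_0\ell^3\Big(1+\rho+\sqrt{KT/(Mk)}+KTD/M+T\xi\Big).\tag{2}$$
This depends only on the prior, on $H$ and on the rules of the seed's run. The scouts' stopping rule is therefore fixed before the workers' strategies are chosen.

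### 3.2 The trial procedure

Fix a pipeline and a stage $j$. Its layers $(e,s)$ receive consecutive *windows* of $L=t_j/\ell^2$ steps, in lexicographic order. To *project* an arm is to replace it by $b$ if it lies outside $\mathcal A_0$. If $\Lambda=0$, let $X_0$ be the projection of the reporter's arm at a uniformly random step in $[t_j]$.

A trial is an elimination algorithm over *labels* $a\in\mathcal A_0$. Each label carries a distribution over arms, which is sent as a tip. Workers may disregard the tip. It is then replaced by what they actually played.

> **Algorithm 4: Trial $e$**
>
> If $\Lambda>e$, only perform the audits and discard the results. Otherwise let $\sigma_{a,0}$ be the point mass on $a$, and for $s=1,\dots,S$:
> 1. Secretly and uniformly assign roles in layer $(e,s)$. There are $M/2$ *cover* crews and $2^s$ *test* crews for each $a\in\mathcal A_0$. The rest are idle.
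> 2. For each $a\in\mathcal A_{s-1}$, send the tip $\sigma_{a,s-1}$ to its test crews.
> 3. If $\Lambda\le e-1$ and $X_{e-1}\in\mathcal A_{s-1}$, send the tip $\sigma_{X_{e-1},s-1}$ to the cover crews.
> 4. **Audit.** At the end of the window, draw for each crew a uniform $J\in\{h+1,\dots,2h\}$. Call $J$ uniformly chosen workers to post their whole histories simultaneously.
> 5. For $a\in\mathcal A_{s-1}$, take the window pulls of the first $h$ audited workers in each of its test crews. Let $\sigma_{a,s}$ be the empirical distribution of these $2^shL$ arms, and $\hat\mu_{a,s}$ their average reward. For other labels keep $\sigma_{a,s}=\sigma_{a,s-1}$.
> 6. Put $w_s=\sqrt{2\ell/(2^shL)}$. Let $\lambda_s$ be the largest value $\hat\mu_{a,s'}-w_{s'}$ seen so far in this trial. Set $\mathcal A_s=\{a\in\mathcal A_{s-1}:\hat\mu_{a,s}+w_s\ge\lambda_s\}$.
>
> Draw an arm from a distribution $\sigma_{a,s'}$ attaining $\lambda_S$. Output its projection $X_e$.

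If an audited worker does not answer, the mediator substitutes arbitrary data.

A trial's output uses only its test crews. Cover tips serve only to make test tips credible. Since trial $\ell$ always runs, the advice does not depend on $\Lambda$.

### 3.3 LACE is a Nash equilibrium

Let $Y_1,Y_2$ be the total gaps of the two pipelines' advice over $(t_0,T]$. Both are zero if the scouts stop. For a given worker, $Y'$ denotes the value for the *other* pipeline.

**Lemma 3.4.** The workers have mutual best responses, identical within each layer, that answer all audits and satisfy the following.

1. A worker's regret exceeds that of a reader of her crew by at most $\mathbb E[Y']/h$.
2. Let $\mathcal B$ be a pre-audit board of positive probability that contains a tip $\sigma$. Let $W$ be a worker's average gap during the window. Then
$$\mathbb E[W-\Delta(\sigma)\mid\mathcal B]\le\frac{2\,\mathbb E[Y'\mid\mathcal B]}{hL}.$$

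*Proof sketch.* A worker will see a random number of histories distributed like her own. One more is worth only a $1/h$ fraction of her future regret. She therefore has almost no reason to sacrifice reward during the window, and a reader has almost no advantage over her. See Appendix A.3. ∎

**Lemma 3.5.** Under these strategies, $\mathbb E[Y_1+Y_2\mid H]\le\Phi(H)$ for every completed scout history $H$.

*Proof sketch.* By Lemma 3.4, workers do almost as well as their tips on average. Test tips are rare unless they have already been found nearly as good as the cover tip, so workers do almost as well as the cover tip in particular. A test crew that receives the same tip behaves in the same way. Hence each trial nearly reproduces the quality of the previous one, while running twice as often. See Appendix B.1. ∎

**Theorem 3.6.** Let $R=V(\emptyset)$ for the basic plan and $R=2\max\{V_{\rm seed}(\emptyset),V_{\rm scout}(\emptyset)\}$ for the full plan. For every prior the plan is $R$-cheap. Hence LACE, the plan combined with Lemma 3.2, is a robust equilibrium with full disclosure and regret at most $8R$.

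## 4 Regret Guarantees

### 4.1 Upper bound

**Theorem 4.1.** For every prior and every population, each agent has regret $\tilde O(\mathcal R)$ under LACE.

*Proof sketch.* The scouts collect $dT$ samples of each surviving arm, at a cost of $\tilde O(1+(K/G)\sqrt{T/d})$ each. The remaining gaps are $\tilde O(1/\sqrt{dT})$. The trials lose an $\tilde O(K/G)$ fraction of these gaps per step, on top of the cooperative rate. See Appendix B.2. ∎

### 4.2 Lower bounds

**Theorem 4.2.**

(a) If $m\ge(f+1)^3(K+G)$, there is a prior on Bernoulli instances under which every robust equilibrium has, for some population, an agent with regret $\Omega(\mathcal R)$.

(b) For all parameters, there is a prior on Bernoulli instances under which every robust equilibrium with full disclosure has, for some population, an agent with regret
$$\Omega\left(\frac{1+\sqrt{(T/m)(1+f/G)}}{\log^{3/2}(8m)}\right).$$

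*Proof sketch.* Each risky arm is good with probability about $1/(K+G)$. By a maximal inequality, it is unlikely that any of the $G$ boards ever makes a given bad arm look promising. Exploration must therefore be done by agents who know it is costly. Since they could hide instead, the total cost they accept is about $m/(f+1)$ times one agent's stake. This is too little to identify the good arm. See Appendix C. ∎

### 4.3 Examples

**Known roster.** For $f=0$ the rate is the cooperative $1+\sqrt{KT/m}$, however large the groups are. The case $k=1$, $f=0$ is the setting of [4] with a mediator.

**One public board.** For $G=1$ the rate is $1+\sqrt{KT(f+1)/m}$. Uncertainty about $f$ agents divides the effective population by $f+1$.

**Open groups.** For $f=k$ and fixed $K$, the optimal regret under full disclosure is
$$\tilde\Theta\Big(1+\frac{\sqrt T}{\min(G,\sqrt m)}\Big).$$
A single group gains at most a logarithmic factor from collaboration. Leaks within groups of up to $\sqrt m$ agents cost only logarithmic factors.

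## 5 Discussion and Future Work

Information can sustain collaboration under much coarser control than CAOS assumes. The cooperative rate survives whenever $f\lesssim1+G/K$, and in the ranges of Theorem 4.2 this condition cannot be improved beyond logarithms.

Several questions remain. When $m<(f+1)^3(K+G)$, our matching lower bound requires fixed $K$ and full disclosure, and we do not know whether selective disclosure helps there. LACE needs a committed mediator, is not computationally efficient, and has large logarithmic factors. Finally, we prove Nash equilibrium only. Sequential rationality would require handling agents who learn from unsolicited posts.

## A The LACE Mechanism and Equilibria

### A.1 Sign-up (proof of Lemma 3.2)

Let $B=B(\emptyset)$. If $B\le8R$, let the mediator be silent and let everyone play alone. Suppose now that $B>8R$. Put $C=dR/k$, so that $fC\le2R$. For $k\le\nu\le k+f$, define
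$$\chi(\nu)=2C(k+f-\nu)/B\le4R/B<1/2 .$$

Assign a pair of groups to each crew. If $G=1$, the single group stands in for the pair. If a group is left over, its posts are ignored and it receives a copy of the first crew's board.

Before step 1, every agent signs up. If an assigned group has fewer than $k$ signatures, the mediator cancels the plan and everyone plays alone. Otherwise a group with $\nu$ signatures is *cut off* with probability $\chi(\nu)$, and its members then play alone. Within a pair these two events are made disjoint.

The first remaining group of each pair staffs the crew, with positions assigned uniformly among its signers. The other group, if it remains, receives a copy of the crew's board. Agents without a position act as optimal readers, and their posts are ignored.

These lotteries are independent of the instance and of the plan's randomness. So after sign-up the prescribed behaviour is optimal. It remains to check the decision to sign.

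Consider an agent in a group of size $\nu$ assigned to crew $c$. Signing gives regret at most
$$\chi(\nu)B+(1-\chi(\nu))F_c+C,$$
because the crew's total excess of at most $dR$ is spread over $\nu\ge k$ signers. If $\nu>k$, hiding gives regret at least $\chi(\nu-1)B+(1-\chi(\nu-1))F_c$. This is no smaller, since $(2C/B)(B-F_c)\ge C$.

Signing also gives regret at most $\chi(\nu)B+(1-\chi(\nu))R\le\min(B,5R)$. This proves the regret bound. It also settles the case $\nu=k$, where hiding gives at least $B$. ∎

### A.2 Supervised runs (proof of Lemma 3.3)

By backward induction, a compliant participant has conditional regret at most $V(H)$ at each history reached. The same holds for an observer who copies a participant's arms, plays alone after a stop, and secures $\Phi$ after completion.

Consider a participant's first violation, made from history $H$. If she pulls a wrong arm, no rewards are posted in that step or later. Her regret is then at least $B(H)\ge V(H)$.

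If she pulls the right arm but fails to post, she learns at most $H'$ and is then alone. Given what she knows, her remaining regret is at least the expectation of $B(H')$. Compliance gives at most the expectation of $V(H')\le B(H')$. After a planned stop she receives nothing, so playing alone is optimal.

The lower bound on $V(\emptyset)$ follows by unrolling the recursion and dropping nonnegative terms. For the upper bound, take the second argument of every minimum and apply Lemma D.1. ∎

### A.3 The workers (proof of Lemma 3.4)

Before its audit, a crew posts nothing. Afterwards it hears only the other pipeline, whose advice comes from crews that had heard nothing from this pipeline when they posted. A worker's arms and posts therefore affect none of the information she receives from others. In particular, answering the audit is optimal.

Let $\mathcal B$ be the board before the audit. Suppose that the workers of the layer independently use a mixed pre-audit strategy $\alpha$. Given the instance, $\mathcal B$ and the other pipeline's advice, the histories in the crew are i.i.d.

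Consider an agent who uses $\alpha'$ until the audit, then sees $r$ of these histories, and then receives the other pipeline's advice. Let $v_r(\alpha')$ be her least expected post-audit regret given $\mathcal B$. If the scouts stop, we regard the whole game as pre-audit and set $v_r=0$. We have
$$0\le v_{r+1}(\alpha')\le v_r(\alpha')\le\mathbb E[Y'\mid\mathcal B],\qquad v_{r+1}(\alpha')\le v_r(\alpha).\tag{3}$$
The first chain holds because she can ignore a history, or simply follow the advice. The last inequality holds because she can discard her own history and adopt a posted one in its place.

**Existence.** A worker's total regret is $c(\alpha')+\mathbb E[v_{J-I}(\alpha')]$. Here $c$ is her pre-audit regret and $I$ indicates that she is among those audited.

There are finitely many pure strategies. The expression is linear in $\alpha'$. It is also continuous in the strategies of all layers, being for each pure $\alpha'$ a minimum of finitely many polynomials. Kakutani's theorem gives a strategy $\alpha$ for each layer that minimizes it against the resulting profile. Workers use $\alpha$ and continue optimally after the audit.

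**Part 1.** A reader who uses $\alpha'$ has regret at least $c(\alpha')+\mathbb E[v_J(\alpha')]$. A worker can obtain at most $c(\alpha')+\mathbb E[v_{J-1}(\alpha')]$. Since $J$ is uniform, the difference telescopes to $\mathbb E[v_h(\alpha')-v_{2h}(\alpha')]/h\le\mathbb E[Y']/h$.

**Part 2.** The board $\mathcal B$ is known when the window begins. Let $\alpha'$ agree with $\alpha$, except that on $\mathcal B$ it draws every arm of the window from $\sigma$. Given $\mathcal B$, this lowers the window regret by $L\,\mathbb E[W-\Delta(\sigma)\mid\mathcal B]$. By (3), it raises the post-audit regret by at most
$$\mathbb E_J[v_{J-1}(\alpha')-v_J(\alpha)]\le\mathbb E_J[v_{J-2}(\alpha)-v_J(\alpha)]\le2\,\mathbb E[Y'\mid\mathcal B]/h .$$
The claim follows from the optimality of $\alpha$. ∎

### A.4 Nash equilibrium (proof of Theorem 3.6)

Lemma 3.3 covers the basic plan, so consider the full plan.

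Workers best respond by Lemma 3.4. Active seed members best respond by Lemma 3.3. The reporter's extra posts affect nothing she receives, and no other seed member sees them. After completion a scout can follow pipeline 1, so Lemmas 3.5 and 3.3 show that scouts best respond. Every call ends with a complete history on the board, which gives full disclosure.

Outside an active seed, any position or reader can copy a scout and then follow the advice on her board. By Lemmas 3.3 and 3.5 this has regret at most $V_{\rm scout}(\emptyset)$. The bound also holds given $\Lambda>0$, since the advice does not depend on $\Lambda$. In an active seed, positions and readers have regret at most $V_{\rm seed}(\emptyset)$.

Finally we bound each crew's total excess over $F_c$.

- A scout crew has $d$ positions, so its excess is at most $dR$.
- A seed member differs from an optimal reader only if $\Lambda=0$. The excess is at most $k2^{-\ell}V_{\rm seed}(\emptyset)\le R$.
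- A layer crew has excess at most $2h\cdot\mathbb E[Y']/h\le2V_{\rm scout}(\emptyset)\le R$, by Lemmas 3.3–3.5. ∎

## B Regret Bounds

### B.1 Quality of the advice (proof of Lemma 3.5)

All expectations are conditional on $H$. Fix a pipeline and a stage $j$, and write $\Gamma'=\mathbb E[Y']$.

**A coupling.** Generate the seed's run and all trials as if $\Lambda=0$, and then draw $\Lambda$ independently. In the actual play, the test crews of each trial $e\ge\Lambda$ see exactly the same boards as in this generated process. We may therefore use the generated variables, with $\Lambda$ deciding only which tips are sent. Then $X_e$, $\sigma_{a,s}$, $\mathcal A_s$ and $Y'$ are always defined. Together with the instance, they are independent of $\Lambda$.

Let $x_e=\mathbb E[\Delta(X_e)]$. Projection adds at most $\xi$ to an expected gap, so $x_0\le\rho/t_j+\xi$.

**One layer.** Fix a trial $e$. Put $X=X_{e-1}$, $Z_s=\Delta(\sigma_{X,s})$, $z_s=\mathbb E[Z_s]$ and $q_s=2^s/M$. Thus $z_0=x_{e-1}$.

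Let $W(\sigma)$ be the expected average window gap of a worker in layer $(e,s)$ who receives the tip $\sigma$, given the instance and the earlier advice. Her board does not show her crew's role, so $W$ is the same function for cover crews and test crews. By line 5 of Algorithm 4,
$$z_s-z_{s-1}=\mathbb E\big[\mathbf 1\{X\in\mathcal A_{s-1}\}\big(W(\sigma_{X,s-1})-\Delta(\sigma_{X,s-1})\big)\big].$$

Let $\pi=\Pr(\Lambda\le e)$. The event that a given crew is a cover crew and $\Lambda\le e-1$ has probability $\pi/4$. The event that it tests $a$ and $\Lambda\le e$ has probability $\pi q_s$. These events are independent of the instance and of the generated variables preceding the window.

Average Lemma 3.4(2) over all boards that contain a tip. A tip requires $\Lambda\le e$, so
$$\frac\pi4(z_s-z_{s-1})+\pi q_s\,\mathbb E\sum_{a\in\mathcal A_{s-1}}\big(W(\sigma_{a,s-1})-\Delta(\sigma_{a,s-1})\big)\le\frac{2\pi\Gamma'}{hL}.$$
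Put $\gamma=8\Gamma'/(hL)$. Since $W\ge0$,
$$z_s\le z_{s-1}+4q_s\,\mathbb E\sum_{a\in\mathcal A_{s-1}}\Delta(\sigma_{a,s-1})+\gamma.\tag{4}$$

**One trial.** The audited workers are chosen independently of their play. Given the instance, $\hat\mu_{a,s}-\mu(\sigma_{a,s})$ is thus an average of $2^shL$ martingale differences, each lying in an interval of length one. By the Azuma–Hoeffding inequality, all estimates of the trial are within their radii $w_s$, except with probability $2K\ell\exp(-4\ell)\le1/T$.

On this event, for every $s\ge1$:

- Every label in $\mathcal A_s$ has $\mu(\sigma_{a,s})\ge\lambda_s-2w_s$.
- Every label in $\mathcal A_0$ has $\mu(\sigma_{a,s})\le\lambda_s+2w_s$. For a label tested in layer $s$, this follows from the definition of $\lambda_s$. A label removed at $s'<s$ has mean below $\lambda_{s'}\le\lambda_s$.
- The distribution attaining $\lambda_S$ has mean at least $\lambda_S$.

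Apply the second fact to the label $X$. Then each $a\in\mathcal A_s$ has $\Delta(\sigma_{a,s})\le Z_s+4w_s$, and the output distribution has gap at most $Z_S+2w_S$. With (4), this gives
$$\begin{aligned}z_1&\le x_{e-1}+8KD/M+\gamma,\\ z_s&\le(1+4Kq_s)z_{s-1}+4Kq_s(4w_{s-1}+1/T)+\gamma\qquad(s\ge2),\\ x_e&\le z_S+2w_S+\xi+1/T .\end{aligned}$$
We have $Kq_S=1/(8\ell)$. Summing geometric series gives $\sum_s4Kq_s\le1/\ell$ and $\sum_{s\ge2}q_sw_{s-1}\le5q_Sw_S$. Hence
$$x_e\le\exp(1/\ell)\big(x_{e-1}+8KD/M+12w_S+\xi+2/T+\ell\gamma\big).$$

**All trials and stages.** Iterating over the $\ell$ trials,
$$x_\ell\le3(\rho/t_j+\xi)+3\ell\big(8KD/M+12w_S+\xi+2/T\big)+\frac{24\ell^4\Gamma'}{ht_j},$$
where $w_S=4\ell^2\sqrt{K/(Mht_j)}$.

This output is advised for at most $2t_j$ steps. The initial advice $b$ costs at most $t_0D\le KTD/M+\ell^2$. There are at most $\ell$ stages, with $\sum_jt_j\le T$ and $\sum_j\sqrt{t_j}=O(\sqrt T)$. So for $C_0$ large enough, this pipeline's total gap $Y$ satisfies
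$$\mathbb E[Y]\le\frac{\Phi(H)}4+\frac{48\ell^5}{h}\,\mathbb E[Y']\le\frac{\Phi(H)}4+\frac{\mathbb E[Y']}2 .$$
The last step uses $k\ge f\ge200\ell^5$. Adding this inequality for the two pipelines proves the lemma. ∎

### B.2 Proof of Theorem 4.1

By Theorem 3.6 it suffices to show $R=\tilde O(\mathcal R)$. If $G<128K\ell^4$ or $f<200\ell^5$, this follows from (1). If $T<4\ell^2$, it follows from $R\le T$.

In the full plan, $M=\Omega(G/\ell^3)$. The seed has at least $(M-1)k$ participants, so Lemma 3.3 gives
$$\mathbb E_{\rm SE}[\rho]\le V_{\rm seed}(\emptyset)=\tilde O\big(1+\sqrt{KT/m}\big).$$
There are $Md$ scouts, and $KT/M\le t_0\le KT/M+\ell^2$. Lemma D.1 gives $\mathbb E_{\rm SE}[D]\le8\sqrt{\ell/(dT)}+1/T$ and $\mathbb E_{\rm SE}[\xi]\le1/T$. By Lemma 3.3 and (2),
$$V_{\rm scout}(\emptyset)=\tilde O\Big(1+\sqrt{KT/m}+\frac KG\sqrt{T/d}\Big).$$
The square of the last term is at most $\frac{KT}m\cdot\frac{K(f+1)}G$. Since $G\ge K$, the theorem follows. ∎

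## C Lower Bounds

Two terms of $\mathcal R$ are needed even without incentives. If a uniformly random arm pays $1$ and the others pay $0$, the first step costs at least $1/2$. Also, for every $N$ there is a prior on Bernoulli instances under which any learner making $N$ pulls has Bayesian regret $\Omega(\min(N,\sqrt{KN}))$ [2, proof of Theorem 5.1]. One learner can simulate $m$ agents and the mediator with $N=mT$ pulls. So some agent has regret $\Omega(\min(T,\sqrt{KT/m}))$.

We may choose the prior according to the largest term. It remains to treat the term involving $f$.

**The prior.** Let $K'=K-1$ and $\varepsilon=\eta/\sqrt T$, with $\eta\le1/100$ chosen later. Arm $0$ always has mean $1/2$. In state $0$, arms $1,\dots,K'$ have mean $1/2-\varepsilon$. State $a\in[K']$ differs only in that arm $a$ has mean $1/2+\varepsilon$. Each such state has probability $p=1/(200(K+G))$, and state $0$ has probability $p_0\ge0.99$. We write $\mathbb E_a,\Pr_a$ for state $a$.

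Call expected total reward minus $T/2$ the *gain*. Knowing the state gives gain $\Sigma=K'p\varepsilon T$, and regret is $\Sigma$ minus gain.

Fix a robust equilibrium. Let $U_i(P)$ be the gain of agent $i$. Let $\bar U_g(P)\in[0,\Sigma]$ be the best gain of an additional silent reader of board $g$ who knows $P$. This is defined also when $|P_g|=k-1$.

**Lemma C.1.** Some population $P$ satisfies
$$\sum_g\sum_{i\in P_g}\big(\bar U_g(P)-U_i(P)\big)\le\frac{2m\Sigma}{f+1}.$$

*Proof.* An agent can act as if absent, so $U_i(P)\ge\bar U_g(P\setminus\{i\})$. Draw the $P_g$ independently, each with a uniform size in $\{k,\dots,k+f\}$ and uniformly chosen members. Let $u_\nu\in[0,\Sigma]$ be the mean of $\bar U_g$ when $P_g$ is a uniform set of size $\nu$. The expected inner sum is at most
$$\frac1{f+1}\sum_{\nu=k}^{k+f}\nu(u_\nu-u_{\nu-1})=\frac{(k+f)u_{k+f}-ku_{k-1}-\sum_{\nu=k}^{k+f-1}u_\nu}{f+1}\le\frac{2k\Sigma}{f+1}.$$
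Sum over $g$. ∎

Fix this population from now on. Let $\bar O^a_{g,t}$ be the posterior odds of state $a$ against state $0$, given board $g$ before step $t$. A pull of arm $a\ge1$ in group $g$ at step $t$ is *costly* if $\bar O^a_{g,t}\le1/8$. Let $n_i$ be the expected number of costly pulls of agent $i$ in state $0$, and put $\bar N=\sum_in_i/K'$.

For a vector $O$ of odds, put $u(0,O)=0$ and $u(a,O)=O^a-1-\sum_{a'\in[K']\setminus\{a\}}O^{a'}$. A policy that pulls $a_t$ when its own odds are $O_t$ has gain $p_0\varepsilon\sum_t\mathbb E_0[u(a_t,O_t)]$. A reader who is greedy with respect to the board therefore gains
$$U^\circ_g=p_0\varepsilon\sum_t\mathbb E_0\big[\max_au(a,\bar O_{g,t})\big]\le\bar U_g .$$

**Lemma C.2.** Each agent $i\in P_g$ has $U_i\le U^\circ_g-\varepsilon n_i/2+10\eta\Sigma$.

*Proof.* Agent $i$ affects the others only through the board. So in each state, the probability of a board and a history of $i$ is a product of three factors. These are her own choice probabilities, the likelihood of her rewards, and a function of the state and the board.

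Her odds thus factor as $O^a_t=\tilde O^a_t\Psi^a_t$. Here $\tilde O^a_t$ depends only on the board, and $\Psi^a_t$ is the likelihood ratio of her rewards.

The $\chi^2$-divergence between the two laws of arm $a$ is at most $17\varepsilon^2$. In state $a$, the process $1/\Psi^a_t$ is therefore a martingale with mean one and variance at most $(1+17\varepsilon^2)^T-1\le25\eta^2$. It follows that
$$\mathbb E_0|O^a_t-\tilde O^a_t|=\frac p{p_0}\,\mathbb E_a|1-1/\Psi^a_t|\le\frac{5\eta p}{p_0}.$$
Since $\bar O^a_{g,t}=\mathbb E_0[O^a_t\mid\text{board}]$, Jensen's inequality and the triangle inequality give $\mathbb E_0|O^a_t-\bar O^a_{g,t}|\le10\eta p/p_0$.

Replacing $O_t$ by $\bar O_{g,t}$ in her gain thus changes it by at most $10\eta\Sigma$. A costly pull has $u(a,\bar O_{g,t})\le-7/8$, whereas the maximum over arms is nonnegative. ∎

**Lemma C.3.** If $\varepsilon^2\bar N\le10^{-3}$, every agent has regret at least $3\Sigma/4$.

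*Proof.* Let $\tau_a$ be the first step $t$ with $\bar O^a_{g,t}>1/8$ for some $g$. In state $0$, each board's odds form a nonnegative martingale with mean $p/p_0$. Ville's inequality and a union bound give $\Pr_0(\tau_a\le T)\le8Gp/p_0\le0.05$.

Every pull of $a$ before step $\tau_a$ is costly. Let $N_a$ be the expected total number of costly pulls of $a$ in state $0$. By the chain rule, the KL divergence between states $0$ and $a$, for the whole play stopped just before step $\tau_a$, is at most $17\varepsilon^2N_a$. Pinsker's and Jensen's inequalities give
$$\frac1{K'}\sum_a\Pr\nolimits_a(\tau_a\le T)\le0.05+\sqrt{8.5\,\varepsilon^2\bar N}\le0.15 .$$
Since $\max_au(a,O)\le\sum_aO^a\mathbf 1\{O^a>1\}$, we obtain $U^\circ_g\le p\varepsilon T\sum_a\Pr_a(\tau_a\le T)\le0.15\,\Sigma$. Lemma C.2 now gives $U_i\le\Sigma/4$. ∎

**Proof of Theorem 4.2(a).** There are at most $2m$ agents, so Lemmas C.1 and C.2 give
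$$\varepsilon^2\bar N\le4mp\,\eta^2\Big(\frac1{f+1}+10\eta\Big).$$
Choose $\eta=\frac1{100}\sqrt{(f+1)(K+G)/m}$. The hypothesis implies $\eta\le1/(100(f+1))$, so the right side is below $10^{-3}$. By Lemma C.3, the regret is at least
$$\tfrac34K'p\,\eta\sqrt T=\Omega\left(\sqrt{\frac{KT}m\cdot\frac{(f+1)K}{K+G}}\right).\qquad∎$$

For part (b) we must remove the error $10\eta\Sigma$, which reflects the value of an agent's private data. We show that a reader can postpone collecting such data until it may matter.

Use the prior above for two arms, so that $K'=1$ and $p=1/(200(2+G))$. Any further arms are copies of arm $0$. Put $r=\lceil\log_2(8m)\rceil$.

**Lemma C.4.** There is an absolute constant $c>0$ such that, under full disclosure and for $\eta\le cr^{-3/2}$, each $i\in P_g$ satisfies
$$\bar U_g\ge U_i+p_0\varepsilon\,(n_i/16-T/m).$$

*Proof.* **The shadow.** Consider a reader who runs the strategy of $i$ on the board, using her own pulls. Whenever $i$ is called, she continues from the history that $i$ has posted.

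Between calls, $i$ is silent with probability one. By the factorization in Lemma C.2, given the state and the board, her undisclosed history is distributed as a fresh continuation of her strategy. At each step the shadow's arm therefore has the same joint law with the state and the board as the arm of $i$. In particular, the shadow has gain $U_i$, and makes $n_i$ costly pulls in expectation in state $0$.

Let $A_t$ indicate that the shadow pulls arm $1$, and write $\bar O_t=\bar O^1_{g,t}$. Her odds are $O_t=\bar O_t\Psi_t$, where $\Psi_t$ is the likelihood ratio of her own rewards.

Put $\zeta=1/(24r)$, and let $\mathcal E$ be the event that $|\Psi_t-1|\le\zeta$ for all $t$. The increments of $\log\Psi_t$ have size at most $5\varepsilon$ and drift at most $10\varepsilon^2$ in absolute value. For small $c$, the maximal Azuma–Hoeffding inequality gives $\Pr(\mathcal E^c)\le1/(8m)$ in both states.

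**Postponing.** Fix $\beta\in[1/4,1/2]$, and view the rewards of arm $1$ as successive entries of an i.i.d. list. Define a second reader by
$$A'_t=1\iff\bar O_t\ge\beta\ \text{ and }\ \sum_{s<t}A'_s<\sum_{s\le t}A_s .$$
She can evaluate this rule by simulating the shadow until it asks for an entry she has not yet seen. Rewards of the other arms can be simulated without pulling them.

Both policies are adapted to the shadow's information. The second reader's additional gain is therefore $p_0\varepsilon\,\mathbb E_0\sum_t(A'_t-A_t)(O_t-1)$.

When $\bar O_t\ge\beta$ we have $A'_t\ge A_t$. The added pulls are no more numerous than the skipped ones. On $\mathcal E$, a skipped pull contributes at least $1-\bar O_t-\zeta$ to the sum, and an added pull at least $\beta-\zeta-1$. On $\mathcal E$ the sum is thus at least
$$\sum_{t:\,\bar O_t<\beta}A_t(\beta-\bar O_t-2\zeta).\tag{5}$$

In all cases each term is at least $-1-O_t\mathbf 1\{\Psi_t>2\}$, and $\mathbb E_0[O_t\mathbf 1\{\Psi_t>2\}]\le\Pr_1(\mathcal E^c)$. Also, (5) is at most $T$. So the expected sum is at least the expectation of (5) minus $3T/(8m)$.

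**A random threshold.** Choose $\beta=\beta_z:=1/4+6\zeta z$ with probability $\omega_z\propto2^{-z}$, for $z=0,\dots,r$. If $\bar O_t=x$, the averaged coefficient of $A_t$ in (5) is
$$\sum_{z:\,\beta_z>x}\omega_z(\beta_z-x-2\zeta).$$
For $x\le1/8$ this is at least $1/16$.

For general $x$, only the first term can be negative, and it is at least $-2\zeta\omega_z$. If $z<r$, the next term is at least $4\zeta\cdot\omega_z/2$ and cancels it. If $z=r$, the loss is at most $2^{-r}\le1/(8m)$. The expected sum is therefore at least $n_i/16-T/(2m)$. ∎

**Proof of Theorem 4.2(b).** Lemmas C.1 and C.4 give $\bar N\le33mpT/(f+1)+32T$, and hence
$$\varepsilon^2\bar N\le\eta^2\Big(\frac k{f+1}+32\Big).$$
Take $\eta=c'\min\{\sqrt{(f+1)/k},\,r^{-3/2}\}$ for a small absolute constant $c'$. Then Lemma C.3 applies. Since $(f+1)/k\le2$, the regret is at least
$$\tfrac34p\,\eta\sqrt T=\Omega\left(r^{-3/2}\sqrt{\frac Tm\cdot\frac{f+1}G}\right).\qquad∎$$

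## D Auxiliary Lemmas

We use the following parallel form of Successive Elimination [7], with $N\le m$ participants. In each step, assign the $N$ pulls one by one to an active arm with the fewest pulls so far, breaking ties by index. An arm with $\nu$ pulls has confidence radius $\sqrt{2\ell/\nu}$. After each step, remove every arm whose upper bound is below the lower bound of some active arm.

At the end, let $b$ be an arm that attained the largest lower bound during the run. Let $\mathcal A_0$ consist of $b$ and the active arms.

**Lemma D.1.** For every instance, the following hold with probability at least $1-1/T$.

1. After $t\ge1$ steps, every active arm has gap at most $8\sqrt{K\ell/(Nt)}$.
2. The arm $b$ is active at the end, and $\mu(b)\ge\mu(a)$ for every removed arm $a$.

Consequently, $\mathbb E\sum_{t\le t^*}\max_i\Delta(a_i^t)\le2+16\sqrt{K\ell t^*/N}$.

*Proof.* By Hoeffding's inequality, all confidence intervals are valid except with probability $2KmT\exp(-4\ell)\le1/T$. Assume they are. Then a best arm is never removed.

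No arm's count exceeds the smallest active count by more than one. So after $t$ steps each active arm has at least $\lfloor Nt/K\rfloor$ pulls. Its gap is at most
$$\min\big\{1,\,4\sqrt{2\ell/\lfloor Nt/K\rfloor}\big\}\le8\sqrt{K\ell/(Nt)}.$$

Every lower bound ever computed is at most $\mu(b)$. Hence $b$ is never removed, and every removed arm has mean below $\mu(b)$.

For the last claim, sum the gap bound over the steps. Add $1$ for the first step and $1$ for the failure event. ∎
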